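# Deterministic Abstractions of Markov Decision Processes without Near-Determinism

Claude

*Autonomous unpublished manuscript*

## Abstract

Lane and Kaelbling (2002) plan stochastic package delivery by solving a traveling salesman problem over goal-seeking macros. Their error bound requires nearly deterministic macros and compares the plan only with other macro policies. We remove both restrictions. On every grid floorplan with a fixed positive probability of successful movement, the best tour costs at most $1+O(\sqrt{\log\ell/\ell})$ times as much as the optimal policy of the original MDP, where $\ell$ is the optimal expected number of steps per package. The bound is independent of the walls and of the number of packages. We construct floorplans that attain it, logarithm included. For closely spaced packages we give a richer abstraction: for every $\epsilon>0$, every floorplan has a $(1+\epsilon)$-optimal policy that follows a fixed route, using macros that each read only a constant number of delivery bits. Both upper bounds follow from one inequality for general MDPs, whose leading constant is optimal.

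## Introduction

Suppose a delivery robot is crossing a large hall and has errands behind two different doors. If its wheels happen to carry it to the left, it should take the left door first. A robot that fixed its itinerary in advance cannot profit from such accidents. On the other hand, an itinerary is a short list, while a fully adaptive policy for $k$ packages must respond to $2^k$ patterns of completed deliveries. How much does the list cost us?

Lane and Kaelbling (2002) split this question in two. They first restrict the robot to macros that each pursue one package, and then treat those macros as deterministic. Their main theorem concerns the second step. If each macro reaches an unintended package with probability at most $\delta$, and macro costs vary by at most $\Delta_c$, then the error is at most $\epsilon$ once $\delta$ is below roughly $\epsilon/(k^2\Delta_c)$. They expected the first step to lose little as well, but left this unproved.

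In this paper we bound the combined loss of both steps, with no hypothesis on $\delta$. Theorem 1 shows that, in a general MDP, a policy's advantage over fixed routes is limited by the entropy of the route that it actually follows. Theorem 2 applies this to floorplans. It bounds the loss of the original planner and shows that a modest extension of that planner is $(1+\epsilon)$-optimal on every instance. Theorem 3 shows that our bound for the original planner has the correct order, even when $\delta$ is exponentially small.

Like the original theorem, these results concern the quality of an abstraction. The deterministic routing problem is still handed to a combinatorial solver, and we do not claim a polynomial-time approximation scheme.

## Formal Development

We first fix the model, then describe the planner and bound its loss.

### Markov Decision Processes and Macros

A *navigation MDP* has a finite state set $\mathcal S$, finitely many actions, and costs $c(s,a)>0$. We assume that every state can be reached from every other. Let $d(s,s')$ be the least expected cost of reaching $s'$ from $s$. We call an optimal policy for this task the *macro to $s'$* (Sutton, Precup, & Singh 1999). The function $d$ satisfies the triangle inequality but need not be symmetric.

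We measure noise by the cost of moving between two outcomes of one action:

$$\nu=\max\left\{\frac{d(s',s'')^2}{4\,c(s,a)}\;:\;s',s''\text{ are possible outcomes of action }a\text{ at }s\right\}.$$

A deterministic MDP has $\nu=0$.

### Domain Description

A *floorplan* is a finite connected subgraph of the lattice $\mathbb Z^2$. Missing edges are walls. The robot has four compass commands, each of cost 1. With probability $p\in(0,1]$ it makes the commanded move, or stays put if a wall blocks it. With probability $q=1-p$ it lands uniformly at random among its current cell and that cell's neighbors. This is our formalization of Lane and Kaelbling's domain.

Let $L$ be the largest value of $d$ on adjacent cells. Two outcomes of a command are at most two edges apart, so $\nu\le L^2$. The next lemma uses a known method for biased random walks (Azar *et al.* 1996; Bukh & Dubroff 2026). We include the proof to cover these particular dynamics.

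**Lemma 1** *Every floorplan has $L\le 32/p^2$. If $p>1/2$, then also $L\le 1/(2p-1)$.*

**Proof:** Commanding a step toward the goal reduces the graph distance by at least $p-q$ in expectation. This gives the second bound and settles $p=1$.

For the first bound, note that the floorplan is bipartite, so each neighbor of a cell is either nearer to the goal or farther from it. Commanding a uniformly random neighbor makes all neighbors equally likely. Commanding a uniformly random nearer neighbor makes each nearer one at least $1/q$ times as likely as each farther one. Some mixture gives the ratio $1/q$ exactly.

Ignoring steps that stay put, the robot then performs the random walk with conductance $q^n$ on the edges joining distances $n$ and $n+1$ from the goal. Graph distance is at least lattice distance, so the total conductance is at most $\sum_{n\ge0}(8n+4)q^n\le 8/p^2$. Edges at the goal have conductance 1. By the commute time identity (Levin & Peres 2017), the goal is reached from a neighbor in at most $16/p^2$ expected moves. Each step is a move with probability at least $1/2$. □

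### Optimality Criterion

The robot starts at $s_0$. Packages are addressed to a set $K\subseteq\mathcal S\setminus\{s_0\}$ of $k\ge1$ states, and each is delivered on the first visit to its state. Let $\mathrm{OPT}$ be the least expected cost of delivering them all, over *all* policies, including randomized and history-dependent ones. The minimum is attained (Puterman 1994). Write $\ell=\mathrm{OPT}/k$.

The planner of Lane and Kaelbling computes

$$\mathrm{TSP}=\min\sum_{j=1}^k d(u_{j-1},u_j),$$

where $u_0=s_0$ and $u_1,\dots,u_k$ ranges over the orderings of $K$. Its policy always pursues the first undelivered package on the tour. By the triangle inequality, dropping a package that was delivered early cannot lengthen the remaining tour. The policy's expected cost therefore lies between $\mathrm{OPT}$ and $\mathrm{TSP}$.

### Planning with Grouped Macros

We generalize tours by allowing a macro to attend to several packages. Fix a partition of $K\cup\{s_0\}$ into *groups*. A *route* is a sequence $\tau=(u_0,\dots,u_r)$ of distinct *waypoints* in $K\cup\{s_0\}$ such that $u_0=s_0$, consecutive waypoints lie in different groups, and every group is represented.

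For $0\le j\le r$, *leg* $j$ starts at $u_j$ and belongs to the group $Q_j$ containing $u_j$. If $j<r$, the leg must end at $u_{j+1}$, though not necessarily on its first visit there. The last leg may end anywhere. A leg may wander through all of $\mathcal S$.

The *local problem* of a group $Q$ is to perform its own legs in order, at least expected cost, so that together they visit all of $Q$. This is a stochastic shortest path problem with at most $(k+1)|\mathcal S|\,2^{|Q|}$ states. Let $\operatorname{len}(\tau)$ be the sum of the optimal values of the local problems. The planner has three steps:

1. Partition the packages into groups.
2. Find a route $\tau$ with small $\operatorname{len}(\tau)$.
3. Execute the legs in order, each under the optimal local policy of its group.

Every leg starts at a prescribed state, so the local policies do not affect one another. The plan delivers all packages at expected cost at most $\operatorname{len}(\tau)$. In particular, $\mathrm{OPT}\le\operatorname{len}(\tau)$. When all groups are singletons, routes are tours and $\min_\tau\operatorname{len}(\tau)=\mathrm{TSP}$.

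### Analysis of Algorithm

Any policy that completes the deliveries generates a random route $\hat\tau$, which we call its *trace*. Set $u_0=s_0$, and let $u_{j+1}$ be the first package delivered after $u_j$ that lies outside the group of $u_j$. Let $H(\hat\tau)$ be the entropy of the trace, in natural logarithms.

**Theorem 1** *In any navigation MDP, for any partition into groups, every policy that delivers all packages at finite expected cost $\bar C$ satisfies*

$$\mathrm E\operatorname{len}(\hat\tau)\le \bar C+\sqrt{2\nu\,\bar C\,H(\hat\tau)}.$$

*In particular,*

$$0\le\mathrm{TSP}-\mathrm{OPT}\le\sqrt{2\nu\,\mathrm{OPT}\,\ln k!}\,.\tag{1}$$

**Proof:** We attach to each route a martingale that records the robot's luck with respect to that route. We then bound the luck that can be gained by choosing among routes.

Fix a route $\tau$. For $R\subseteq Q_j$, let $f(j,s,R)$ be the least expected cost of finishing leg $j$ from $s$ and performing the later legs of $Q_j$, while visiting all of $R$. The state $s$ and the starting states of those later legs count as visited. For $R\subseteq K$, put

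$$W(j,s,R)=f(j,s,R\cap Q_j)+\sum_{Q}f(j_Q,u_{j_Q},R\cap Q).$$

The sum is over groups $Q\ne Q_j$ that have a leg after $j$, and $j_Q$ is the first such leg. Thus $W$ is finite, $W(0,s_0,K)=\operatorname{len}(\tau)$, and $W(r,s,\emptyset)=0$. It has four further properties:

- (a) $W(j,s,R)=W(j,s,R\setminus\{s\})$ if $s\in Q_j$.
- (b) $W(j,s,R)\le c(s,a)+\mathrm E\,W(j,s',R)$, where $s'$ is the outcome of any action $a$ at $s$.
- (c) $W(j,s,R)\le d(s,s')+W(j,s',R)$ for every state $s'$.
- (d) $W(j,u_{j+1},R)\le W(j+1,u_{j+1},R)$ if $j<r$ and either $Q_j$ has a later leg or $R\cap Q_j=\emptyset$.

Property (a) holds by definition. The others hold because the local policy may begin, respectively, by taking $a$, by moving to $s'$, or by ending the leg.

Now run the given policy. Let $X_t$ be its state, $c_t$ the cost of its next action, and $R_t$ the set of undelivered packages. Let $j_t$ be the number of trace waypoints after $u_0$ generated by time $t$, capped at $r$. Define

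$$Z_t=W(j_t,X_t,R_t),\qquad Y_{t+1}=W(j_t,X_{t+1},R_t),\qquad \xi_{t+1}=\mathrm E_tY_{t+1}-Y_{t+1},$$

where $\mathrm E_t$ conditions on the history and the chosen action. Let $C=\sum_t c_t$ and $M_\tau=\sum_t\xi_{t+1}$, with both sums running until the final delivery.

By (b), $Z_t\le c_t+\xi_{t+1}+Y_{t+1}$. We claim that $Y_{t+1}\le Z_{t+1}$ on the event $\hat\tau=\tau$. If the step delivers nothing, or delivers a package of the current group, then the two are equal, using (a) in the second case. Otherwise the step delivers the next waypoint. Any package still undelivered in the current group forces a later leg of that group, so (d) and then (a) apply. Summing over $t$ gives

$$\operatorname{len}(\tau)\le C+M_\tau\qquad\text{on the event }\hat\tau=\tau.\tag{2}$$

By (c), given the history and the action, $Y_{t+1}$ lies in an interval of length at most $2\sqrt{\nu c_t}$. This holds whether or not the trace agrees with $\tau$. Hoeffding's lemma gives $\mathrm E_t e^{\lambda\xi_{t+1}}\le e^{\lambda^2\nu c_t/2}$ for every $\lambda>0$. Optional stopping for nonnegative supermartingales then yields

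$$\mathrm E\exp\left(\lambda M_\tau-\lambda^2\nu C/2\right)\le1.$$

Let $\mu(\tau)=\Pr(\hat\tau=\tau)$. Multiply the last inequality by $\mu(\tau)$ and sum over routes. Keeping only the term $\tau=\hat\tau$ inside the expectation, and using (2), we obtain

$$\mathrm E\left[\mu(\hat\tau)\exp\left(\lambda(\operatorname{len}(\hat\tau)-C)-\lambda^2\nu C/2\right)\right]\le1.$$

By Jensen's inequality,

$$\mathrm E\operatorname{len}(\hat\tau)-\bar C\le \frac{\lambda\nu\bar C}{2}+\frac{H(\hat\tau)}{\lambda}.$$

Taking the infimum over $\lambda$ proves the first claim. For (1), take singleton groups and an optimal policy, whose trace has at most $k!$ values. □

On a floorplan, geometry limits the entropy of the trace. For an integer $B\ge1$, consider the $B$ tilings of $\mathbb Z^2$ by grids of $B\times B$ boxes with offsets $(i,i)$, $0\le i<B$. Each tiling groups $K\cup\{s_0\}$ by box.

**Theorem 2** *Take any floorplan, any packages, and any integer $B\ge1$, and let $\Lambda=\max\{\ell,B\}$. For at least one of the $B$ tilings,*

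$$\mathrm{OPT}\le\min_\tau\operatorname{len}(\tau)\le\left(1+L\sqrt{\frac{8\ln(3\Lambda)}{\Lambda}}\right)\mathrm{OPT}.$$

*In particular, taking $B=1$,*

$$\mathrm{TSP}\le\left(1+L\sqrt{\frac{8\ln(3\ell)}{\ell}}\right)\mathrm{OPT}.\tag{3}$$

**Proof:** Run an optimal policy, and let $C$ be its number of steps. Each lattice edge crosses a box boundary in exactly one of the tilings. Choose a tiling in which the expected number of boundary crossings is at most $\mathrm{OPT}/B$.

Let $(u_0,\dots,u_r)$ be the trace. Consecutive waypoints lie in different boxes, and $r\le k$. Hence $\mathrm E\,r\le\mathrm{OPT}/\Lambda$. Also, the distances $n_j=\|u_j-u_{j-1}\|_1$ satisfy $n_j\ge1$ and $\sum_j n_j\le C$.

Give each route the weight

$$m(\tau)=\frac{\Lambda}{1+\Lambda}\prod_{j=1}^r\frac1{(1+\Lambda)(2n_j)^3}.$$

There are $4n$ lattice points at distance $n$ from a given point, and $\sum_{n\ge1}4n/(2n)^3<1$. The weights therefore sum to at most 1, so Gibbs' inequality gives $H(\hat\tau)\le\mathrm E\ln(1/m(\hat\tau))$. Using $1+\Lambda\le2\Lambda$ and $\ln(2n)\le\ln(2\Lambda)+n/\Lambda-1$, we get

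$$\ln\frac1{m(\hat\tau)}\le\frac1\Lambda+r\,(4\ln(2\Lambda)-3)+\frac{3C}{\Lambda}\le\frac1\Lambda+r\,(4\ln(3\Lambda)-4)+\frac{3C}{\Lambda}.$$

The last coefficient of $r$ is positive, and $\mathrm{OPT}\ge1$. Taking expectations gives

$$H(\hat\tau)\le\frac{4\ln(3\Lambda)}{\Lambda}\,\mathrm{OPT}.$$

Apply Theorem 1 with $\nu\le L^2$. For (3), note that $\ell\ge1$. □

The proof works for any unit-cost dynamics that move the robot at most one lattice edge per step, with the corresponding value of $L$.

**Corollary 1** *Fix a rational $p\in(0,1]$ and $\epsilon\in(0,1/2)$. For a suitable $B=O_p(\epsilon^{-2}\log(1/\epsilon))$, every floorplan instance has a tiling and a route with $\operatorname{len}(\tau)\le(1+\epsilon)\mathrm{OPT}$. Each local policy reads at most $B^2$ delivery bits. Given any route, its length and its policy can be computed in polynomial time.*

**Proof:** Combine Lemma 1 and Theorem 2. Each local problem has at most $(k+1)|\mathcal S|2^{B^2}$ states and can be solved by linear programming. □

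Thus, at a loss of $1+\epsilon$, the exponentially large MDP reduces to choosing a list of at most $k+1$ states under an efficiently computable objective. Running an $\alpha$-approximate route solver on each tiling gives an $\alpha(1+\epsilon)$-approximate policy.

When near-determinism does hold, the loss against macro policies also has a bound that is linear in $k$. Here the largest distance $D$ between two packages takes the place of $\Delta_c$.

**Proposition 1** *Suppose that a policy has expected cost $\bar C$. Suppose also that, given the history at the start or at any nonfinal delivery, some package is delivered next with probability at least $1-\delta$. Then $\mathrm{TSP}\le\bar C+2\delta kD$.*

**Proof:** Condition on such a history, ending at $u$. Let $J$ be the next package, $G$ the cost of reaching it, and $J'$ an independent copy of $J$. For each package $v$ we have $d(u,v)\le\mathrm E\,G+\mathrm E\,d(J,v)$. Averaging over $v=J'$ gives

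$$\mathrm E\,d(u,J)\le\mathrm E\,G+D\Pr(J\ne J')\le\mathrm E\,G+2\delta D.$$

Sum over the $k$ deliveries. □

## Worst-Case Investigation

We now show that neither (1) nor (3) can be substantially improved.

### General Navigation Problems

**Proposition 2** *The constant 2 in (1) cannot be replaced by a smaller one.*

**Proof:** Let $N$ be large and $M=\lceil N^{2/3}\rceil$. Use states $(t,S)$ with $0\le t\le N$ and $S\in\{-M,\dots,M\}^k$, starting at $(0,0)$. Every step costs 1, and there are three kinds of action:

- If $t<N$, increase $t$ by one and add independent random signs to the coordinates with $|S_j|<M$.
- Keep $t$ and change each coordinate by a chosen amount of at most one.
- If $t=N$, choose $j$ and follow a deterministic one-way path that reaches package $j$ in $2M-S_j$ steps.

From each package, one step leads back to the start. Actions of the second kind ensure that $\nu\le1$.

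Consider the potential equal to $N-t+2M-S_j$ at $(t,S)$, to the remaining distance on paths to package $j$, and to $N+2M$ on the other paths and packages. It falls by at most 1 per step in expectation. Hence $\mathrm{TSP}\ge k(N+2M)+k-1$.

An adaptive policy can take $N$ random steps and then choose the undelivered package with the largest $S_j$. Relative to the bound above, it saves $\sum_{i=1}^k\mathrm E\max_{j\le i}S_j$, where $S$ is the vector after $N$ random steps. As $N\to\infty$, the vector $S/\sqrt N$ converges to independent standard normals, with bounded second moments. Letting $k\to\infty$ afterwards, the saving is $(1-o(1))k\sqrt{2N\ln k}$. Meanwhile $\mathrm{OPT}\le(1+o(1))kN$ and $\ln k!\le k\ln k$. □

### Floorplans

**Theorem 3** *For every fixed $p\in(0,1)$ there are a constant $c_p>0$ and a sequence of floorplan instances with $\ell\to\infty$ such that*

$$\mathrm{TSP}\ge\left(1+c_p\sqrt{\frac{\ln\ell}{\ell}}\right)\mathrm{OPT}.$$

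*In these instances, the macro to a package, started at $s_0$ or at a package, visits an unintended package with probability at most $e^{-\Omega(\ell)}$.*

Constants in this subsection may depend on $p$. The construction has two components. *Rooms* reward a robot that postpones its choice of door. *Ratchets* are corridors that are faster in one direction, and they make the robot pass through many rooms between deliveries.

A room is the full lattice rectangle $\{0,\dots,N\}\times\{-w,\dots,w\}$, where $w=N^{3/4}$ is an integer. It meets the rest of the floorplan only at three *doors*: the entrance $(0,0)$ and the exits $(N,\pm w)$.

**Lemma 2** *Suppose that any path joining two doors without using the room's edges has length at least $3N/p$. There is a constant $\gamma>0$ such that, for large $N$, some policy leads from the entrance to one of the exits at expected cost at most*

$$\min_{\pm}\,d\big((0,0),(N,\pm w)\big)-\gamma\sqrt N.$$

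**Proof:** We first bound the cost of reaching a prescribed exit, say $(N,w)$. Set $\epsilon_1=N^{-2/5}$, $\epsilon_2=N^{-3/5}$, and $\theta_i=1-\epsilon_i$. On the room define $F(x,y)=\alpha_1\phi(x)+\alpha_2\psi(y)$, where

$$\phi(x)=\sum_{i=x}^{N-1}(1-\theta_1^{i+1}),\qquad \psi(y)=\sum_{i=y+w}^{2w-1}(1-\theta_2^{i+1}),$$

$$\alpha_1=\frac{1-\epsilon_2/p}{p},\qquad \alpha_2=\frac{1-\epsilon_1/p}{p}.$$

At a cell $z$ outside the room, let $F(z)$ be the maximum of 0 and the three numbers $F(g)+1-\operatorname{dist}(z,g)$. Here $g$ ranges over the doors, and distances avoid the room's edges. Since $F\le2N/p$ on the room, an outside neighbor of a door has the same value as that door. From an outside cell, $F$ falls by at most 1 in a step.

At a cell $(x,y)$ of the room, the sum of $\phi(x)-\phi(x')$ over horizontal neighbors in the room is at most $\epsilon_1\theta_1^x$. The corresponding vertical sum for $\psi$ is at most $\epsilon_2\theta_2^{y+w}$. For large $N$ we have $\epsilon_i\le p\theta_i$. An eastward command therefore lowers $F$ in expectation by at most

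$$\alpha_1\left[p(1-\theta_1^{x+1})+\epsilon_1\theta_1^x\right]+\alpha_2\epsilon_2\le\alpha_1p+\alpha_2\epsilon_2\le1.$$

Similarly, a northward command lowers it by at most $\alpha_2p+\alpha_1\epsilon_1\le1$. The other commands lower it by at most $\alpha_1\epsilon_1+\alpha_2\epsilon_2\le1$.

Now $F(N,w)=0$, $\phi(0)\ge N-N^{2/5}$, and $\psi(0)=w-o(1)$. Optional stopping gives

$$d\big((0,0),(N,w)\big)\ge F(0,0)\ge (N+w)/p-O(N^{2/5}).\tag{4}$$

The reflected potential gives the same bound for the other exit.

For the adaptive policy, let $b=\lceil N^{2/5}\rceil$ and move to $(b,0)$ by a macro. In phase one, command east until $x=N-b$, and let $Y$ be the height at that time. In phase two, command north until $y\ge w-b$ if $Y\ge0$, and otherwise command south until $y\le-w+b$. Finish with the macro to the nearer exit. If the robot touches the room's boundary during either phase, use that final macro at once.

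Couple the two phases with the same commands on the unobstructed lattice. There the drift is $p$ in the commanded direction, and the transverse increments are independent with mean 0 and variance $2q/5$. By Wald's identity the phases take a total expected time of

$$\big(N-2b+\mathrm E(w-b-|Y|)_+\big)/p.$$

Hoeffding's inequality and union bounds show that, except with probability $\exp(-N^{\Omega(1)})$:

- the phases last $O(N)$ and $O(w)$ steps, respectively;
- neither phase moves $b$ cells backward from its starting point;
- $|y|\le w/2$ throughout phase one;
- $x$ changes by less than $b$ throughout phase two, since $b^2/w\ge N^{1/20}$.

On this event the boundary is not touched, and the final macro has expected cost $O(b)$. In every case it has expected cost $O(N)$.

The duration of phase one, divided by $N$, tends to $1/p$ in probability. By the central limit theorem for randomly stopped sums (Anscombe 1952), $Y/\sqrt N$ converges to a normal variable of variance $2q/(5p)>0$. Hence $\mathrm E\min\{|Y|,w-b\}=\Omega(\sqrt N)$. The policy's expected cost is at most

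$$(N+w)/p-\Omega(\sqrt N)+O(N^{2/5}).$$

Comparison with (4) proves the lemma. □

A ratchet is a straight corridor $z_0,\dots,z_{3n}$ with perpendicular dead ends. There is a dead end of length 2 at $z_i$ when $i\equiv1\pmod 3$, and one of length 1 when $i\equiv2\pmod3$. The ratchet meets the rest of the floorplan only at its ends $z_0$ and $z_{3n}$. A *crossing* is a stretch of trajectory from one end to the other that visits only the ratchet's other cells in between. It is *forward* if it starts at $z_0$, and *backward* otherwise.

**Lemma 3** *There are constants $0<\beta_+<\beta_-$ with the following properties.*

1. *$d(z_0,z_{3n})\le\beta_+n+O(1)$.*
2. *Fix $\eta>0$. Under any policy, the probability that a forward crossing starts at a given time and takes fewer than $(\beta_+-\eta)n$ steps is at most $e^{-\Omega(n)}$. The same holds for backward crossings with $\beta_-$.*

**Proof:** Extend the pattern periodically. Let $b_i=q/(\deg z_i+1)$. Let $e_i$ be the expected time to return to $z_i$ from the first cell of its dead end, always commanding toward $z_i$. Set $e_i=0$ if there is no dead end. The values for short and long dead ends are

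$$e_{\rm short}=\frac1{p+q/2}\;<\;e_{\rm long}=\frac{1+(q/3)e_{\rm short}}{p+q/3}.$$

Let $t_i>0$ be the solution of period three to

$$t_i=a_i+\rho_it_{i-1},\qquad a_i=\frac{1+b_ie_i}{p+b_i},\qquad\rho_i=\frac{b_i}{p+b_i}.\tag{5}$$

Let $\beta_+$ be its sum over a period. Unrolling (5) gives

$$\beta_+=\sum_{i=0}^2\frac{a_i\,(1+\rho_{i+1}+\rho_{i+1}\rho_{i+2})}{1-\rho_0\rho_1\rho_2}.$$

Define $\beta_-$ in the same way for the reversed pattern, which exchanges $a_1$ and $a_2$. Since $a_1>a_2$ and $\rho_0>\rho_1=\rho_2$,

$$\beta_--\beta_+=\frac{(a_1-a_2)(\rho_0-\rho_1)}{1-\rho_0\rho_1^2}>0.$$

For the first claim, put $d_i=d(z_i,z_{i+1})$. Commanding forward and undoing any slip shows that $d_i\le a_i+\rho_id_{i-1}$ for $1\le i<3n$. Thus $d_i-t_i\le\rho_i(d_{i-1}-t_{i-1})$. Since $d_0\le L$, summing gives the claim.

For the second claim, define a potential $F$ by $F(z_i)-F(z_{i+1})=t_i$. In a dead end, let $F$ exceed its value at the base by the expected time to return there. Every cell other than the two ends has exactly one neighbor of lower potential. By (5) and the definition of the return times, commanding that neighbor lowers $F$ by exactly 1 in expectation. Other commands lower it by less.

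So $F(X_t)+t$ is a submartingale with bounded increments until an end is reached. A forward crossing shorter than $(\beta_+-\eta)n$ makes it fall by at least $\eta n-O(1)$ in $O(n)$ steps. Azuma's inequality gives the bound. The backward case uses the reversed pattern. □

**Proof of Theorem 3:** Let $h$ be large, and put $k=2^h$, $N=k^4$, $w=k^3$, and $n=\kappa Nh$. The integer constant $\kappa$ is chosen below.

*The floorplan.* Arrange $k-1$ rooms as a complete binary tree with $h$ levels. Rooms of level $i=0,\dots,h-1$ occupy the columns from $2iN$ to $(2i+1)N$. The last level's rooms are centered at heights $4w,8w,\dots,2kw$. Every other room is centered midway between its children. Its upper and lower exits lead to the entrances of its upper and lower children by corridors running east, then vertically, then east. The root's entrance is $s_0$.

The last level has $k$ exits, located at $(x^*,y_j)$, where $x^*=(2h-1)N$ and $y_j=(2j+1)w$ for $1\le j\le k$. From exit $j$ build *lane* $j$ in three pieces:

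1. a ratchet directed east, ending at $(x^*+3n,y_j)$;
2. a plain corridor, the *bend*, running $j$ cells east, then south to height $-y_j$, then $j$ cells west;
3. a ratchet directed west, ending at $(x^*,-y_j)$.

The lanes are nested and disjoint. Package $v_j$ sits at the northeast corner of bend $j$.

Finally, a return corridor runs north along column $x^*$ through the ends of all lanes to height 0. It continues west to column $-1$, north to the height of $s_0$, and east into $s_0$. There are no other edges. Call the rooms, the corridors joining them, and the return corridor the *hub*. Since $kw=N$, the hub and each bend have diameter $O(Nh)$, with a constant independent of $\kappa$.

*The cost of tours.* Let $\eta=\min\{\beta_+,\beta_--\beta_+\}/6$. By Lemmas 1 and 3, we can choose $\kappa$ so that

$$d(s_0,v_j)\le(\beta_++\eta)n,\qquad d(v_i,v_j)\le(2\beta_++\eta)n.$$

Under the macro to $v_j$, the process $d(X_t,v_j)+t$ is a martingale with bounded increments until arrival. By Azuma's inequality, except with probability $e^{-\Omega(n)}$, the macro's duration exceeds these bounds by at most $\eta n$. By Lemma 3 and a union bound over $O(n)$ starting times, we may also assume that none of its crossings is shorter than the threshold in that lemma.

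A trip from $v_i$ to $v_j\ne v_i$ needs at least two crossings. Three crossings would take at least $3(\beta_+-\eta)n$ steps. Two crossings that include a backward one would take at least $(\beta_++\beta_--2\eta)n$ steps. Both quantities exceed $(2\beta_++2\eta)n$. The trip therefore makes exactly two crossings, both forward. In the same way, a trip from $s_0$ makes exactly one crossing, which is forward. Neither trip enters any other bend, which proves the claim about unintended packages.

The *checkpoints* of lane $j$ are the successive entrances and exits of the $h$ rooms on its branch, beginning with $s_0$, followed by $v_j$. Let $D_j$ be the sum of $d$ over consecutive checkpoints. Within the hub, each of these entrances and exits separates the return corridor from the later ones. A trip of the kind just described therefore visits the checkpoints in order.

On the exceptional event, extend the macro so that it visits the checkpoints in order after all. This adds $O(n)e^{-\Omega(n)}$ to its expected cost. Any policy that visits prescribed states in order costs at least the sum of the corresponding values of $d$. Hence

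$$d(s_0,v_j)\ge D_j-e^{-\Omega(n)},\qquad d(v_i,v_j)\ge d(v_i,s_0)+D_j-e^{-\Omega(n)}.$$

Let $j^*$ maximize $d(v_j,s_0)$. Summing along any tour gives

$$\mathrm{TSP}\ge U-o(1),\qquad\text{where}\quad U=\sum_jD_j+\sum_{j\ne j^*}d(v_j,s_0).\tag{6}$$

*An adaptive policy.* Serve one new lane in each of $k$ rounds, reserving lane $j^*$ for the last round. Return to $s_0$ between rounds. When both exits of the current room lead to lanes that are unserved and unreserved, call the passage *free* and use the policy of Lemma 2. That lemma applies because any path joining two doors outside the room traverses a ratchet. In all other cases use the macro to the next checkpoint.

Whatever order results, the values of $d$ over all the segments traveled sum to exactly $U$. Each free passage saves at least $\gamma\sqrt N$ in conditional expectation. If a room has $s$ lanes behind each exit, its first $s-1$ passages are free. Summing over rooms gives at least $hk/2-(k-1)$ free passages. With (6), we obtain

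$$\mathrm{TSP}-\mathrm{OPT}=\Omega(kh\sqrt N).$$

Each delivery requires at least $3n$ further steps, and $\mathrm{TSP}=O(kn)$. Thus $\ell=\Theta(Nh)$ and $\ln\ell=\Theta(h)$. It follows that

$$\frac{\mathrm{TSP}-\mathrm{OPT}}{\mathrm{OPT}}=\Omega(N^{-1/2})=\Omega\left(\sqrt{\frac{\ln\ell}{\ell}}\right).\qquad\square$$

In these instances, boxes of side at most $w$ give singleton groups. Since $w\ge\ell^{2/3}$ for large $h$, the same instances show that the order of Theorem 2 is optimal for all $B\le\ell^{2/3}$.

## Related Work

The domain, the tour planner, and the question of what macros lose are due to Lane and Kaelbling (2002). They also identified the likely source of loss, which is that a robot may profit by delaying its choice of goal. Theorems 2 and 3 determine the worst-case order of that profit. Their analysis belongs to the family of simulation lemmas, for which Lobel and Parr (2024) give tight bounds. Such results compare one policy in two similar models. Our comparison is between two classes of policies in one model.

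Regional decompositions of MDPs (Hauskrecht *et al.* 1998; Parr 1998) supply each region with enough macros to respond to the values outside it, and then solve a stochastic problem at the top level. In our decomposition the top-level plan is a fixed list, and each group's policy ignores all other delivery bits.

Nawaz and Ornik (2022) study visiting many targets in a general MDP. They give an exponential exact algorithm and a heuristic that is optimal on special classes. Haslegrave, Sauerwald, and Sylvester (2022) show that optimally covering a graph with a partially controlled walk is PSPACE-complete for directed graphs and NP-hard for undirected ones. Bukh and Dubroff (2026) show that, on graphs of polynomial growth, such a walk can move to a chosen neighbor in constant expected time. In our notation their method gives $\mathrm{TSP}\le L\cdot\mathrm{OPT}$. This constant factor is the best comparison with the unrestricted optimum that we know how to extract from earlier work. For the broader class of submodular MDPs, Rohwedder and Zenklusen (2026) obtain compact policies in quasi-polynomial time, with an approximation factor logarithmic in the horizon.

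Several of our tools are borrowed. The last step of Theorem 1 adapts the information-theoretic bound on selection bias of Russo and Zou (2016) to stopped martingales. Martingales built from value functions are standard in information relaxation (Brown, Smith, & Sun 2010). The shifted tilings follow Hochbaum and Maass (1985) and Arora (1998).

## Conclusions

Near-determinism of macros is not needed for a deterministic abstraction of package delivery to be accurate. On floorplans, the worst-case relative loss of the tour planner against the true optimum has order $\sqrt{\log\ell/\ell}$. With macros that read a constant number of delivery bits, a fixed route comes within any prescribed factor $1+\epsilon$ on every instance.

Our constants are conservative. For $p=0.9$, Lemma 1 gives $L\le1.25$, and with that value Theorem 2 improves on the factor $L$ only when $\Lambda$ exceeds about 1,700. We have also not shown that the dependence on $B$ is optimal when $B$ exceeds $\ell^{2/3}$. The main question left open is whether the route problem of Corollary 1 has a polynomial-time approximation scheme. By that corollary, such a scheme would give one for the stochastic delivery problem itself.
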